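# Self-Consistent FedRec+ Aggregation: Almost Quadratically Many Stable Global Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedRec+ weights each client by the inverse of its squared Wasserstein distance to an ideal global update, which the server does not know. We ask how many updates are self-consistent, meaning that they reproduce themselves under this rule, and stable under its iteration. With $m$ clients there are at most $m$ in dimension one, and the known constructions in higher dimension give linearly many. We show that no linear bound holds. In dimension $d$, with $\nu=\min(m,d)$ large, there can be $m\nu/\log^{O(1)}\nu$ stable aggregates. Their objective values can be varied independently, and among families with this property the count is optimal up to the logarithmic factor. Consequently, a multivariate Cauchy location likelihood with $m$ observations can have $m^{2-o(1)}$ local maxima.

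## I. Introduction

A federated recommendation server has to merge updates from clients with different data. FedRec+ [1] does so by minimizing a Wasserstein bound. The resulting weights depend on the mean of the ideal global update, which is the quantity being estimated. A natural way to close the rule is to insert a guess, compute the aggregate, and repeat. The outcome is then a fixed point that may depend on the guess.

One expects each stable fixed point to represent a group of similar clients, and hence expects $O(m)$ of them. The geometry supports this. In every dimension, a fixed point has at most one unstable direction, so independent choices along several axes cannot be combined into a grid of solutions.

This paper addresses the following question: *Is the number of stable self-consistent aggregates bounded by a constant multiple of the number of clients?*

Our contributions are as follows.

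- We answer the question negatively, with $m^2/\log^{O(1)}m$ stable aggregates. The result covers both the full FedRec+ weights and the simplified weights used in its algorithm.
- We determine, up to logarithmic factors, the largest number of stable aggregates whose objective values can be varied independently. It is $m\min(m,d)$.
- We obtain the same lower bound for local minima of a product of distances and for local maxima of Student location likelihoods.

### A. Related Work

*Distance-based aggregation.* Inverse-distance weights appear in [2]. Iterating inverse first powers gives the geometric median [3], whose objective is convex. Iterating inverse squares is a form of iterative filtering [4], in which individual reports are known to act as attractors [5]. We do not count these trivial attractors.

*Critical points of potentials.* The closest work is by Bauer, Catanese and Di Scala [6], who study the product of distances to $m$ points. They prove the restriction to one unstable direction, and they place $3h$ points in $\mathbb R^3$ so as to create $h$ further local minima. We know of no earlier superlinear lower bound in any dimension. Maxwell's problem [7]–[9] counts equilibria of inverse-power potentials, and its examples do not give minima of the logarithmic potential. Reeds [10] counts local maxima of the univariate Cauchy likelihood for random samples.

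*Borrowed tools.* Repeated squaring is a standard source of very degenerate minima [11]. Obtaining $n^2$ free coefficients from $O(n)$ products is the idea of Paterson and Stockmeyer [12]. Lemma II.2 is the classical para-orthogonal polynomial construction [13]. Our last step replaces a client by a simplex, much as [6] uses triangles.

## II. System Model and Construction

We state the problem (Sec. II-A), prepare two equal-weight designs (Sec. II-B), and build the client population (Sec. II-C).

**Notations:** Norms are Euclidean, $a\cdot b=\sum a_kb_k$ is bilinear, and $\mathrm i^2=-1$. Sums over $\mathbb Z$ are taken symmetrically. Throughout, $\nu=\min(m,d)$.

### A. Problem Setup

Let $x_u\in\mathbb R^d$ be the scaled mean update of client $u$, and let $z$ be a candidate for the scaled global mean. Let $s_u^2$, with $s_u\ge0$, be the covariance term $\operatorname{tr}(M^2)$ of [1], which we hold fixed. The simplified rule has $s_u=0$. The FedRec+ aggregate is

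$$F(z)=\frac1{W(z)}\sum_{u=1}^m\frac{x_u}{q_u(z)},\qquad q_u(z)=\|z-x_u\|^2+s_u^2,\qquad W=\sum_u\frac1{q_u}.$$

A *stable aggregate* is a point $z$ with all $q_u(z)>0$ such that $F(z)=z$ and $F'(z)$ has spectral radius less than one. Its *depth* is the value at $z$ of the potential

$$\Phi=\sum_u\log q_u .$$

By the implicit function theorem, stable aggregates persist and move smoothly when the data are perturbed. A family of them is *free* if the gradients of their depths with respect to $(x_1,\dots,x_m)$ are linearly independent. Small moves of the clients can then change these depths independently.

**Proposition II.1.** *The stable aggregates are the critical points of $\Phi$ with positive definite Hessian. A free family has at most $m\nu$ members.*

*Proof.* We have $\nabla\Phi=2W(z-F)$. At a fixed point, $\nabla^2\Phi=2W(I-F')$ and

$$F'(z)=\frac2W\sum_u\frac{(z-x_u)(z-x_u)^\top}{q_u^2}\succeq0. \tag{1}$$

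This proves the first claim. Since $\nabla\Phi(z)=0$, the gradient of the depth is $(2(x_u-z)/q_u)_{u\le m}$. The point $z$ lies in the convex hull of the clients. Each block therefore lies in the span of the differences $x_u-x_v$, which has dimension at most $\nu$. ∎

The matrix (1) has trace at most $2$, so at most one eigenvalue exceeds $1$. For $d=1$, the polynomial $\prod q_u$ has degree $2m$ and hence at most $m$ local minima.

### B. Equal-Weight Designs

Let $\ell$ be a large integer, and put

$$n=2^\ell,\quad D=n^2,\quad J=\ell^3,\quad Q=2J+1,\quad L=J^6,\quad H=L-J,\quad \Lambda=JL,\quad \rho=L/6 .$$

We write $O^*(x)$ for a quantity bounded by $e^{C\ell^2}x$ with $C$ absolute. Thus $n^{O(\ell)}=O^*(1)$, while $O^*(e^{-cJ})\to0$ for each fixed $c>0$.

**Lemma II.2.** *If $c_1,\dots,c_J\in\mathbb C$ satisfy $\sum|c_k|\le\frac12$, then there are $\psi_1,\dots,\psi_Q$ on the unit circle with $\sum_l\psi_l^k=c_k$ for $1\le k\le J$.*

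*Proof.* Let $p$ be the Taylor polynomial of order $J$ of $\exp(-\sum c_kw^k/k)$. On the closed unit disc, $|p-1|\le e^{1/2}-1<1$. The polynomial $p^\sharp(w)=w^Q\overline{p(1/\bar w)}$ has degree $Q$, is divisible by $w^{J+1}$, and has the same modulus as $p$ on the circle. Hence $|p^\sharp/p|<1$ inside the circle.

So $p+p^\sharp$ has no zeros inside the circle, and by symmetry none outside. Write it as $\prod_l(1-\psi_lw)$ and compare logarithms up to order $J$. ∎

**Lemma II.3.** *There is a multiset $\mathcal Z$ of at most $2L^3+1$ real numbers that agrees with $\mathbb Z$ on $(-L,L)$ and satisfies*

$$\sum_{\zeta\in\mathcal Z,\ |\zeta|\ge L}\zeta^{-k}=\sum_{j\in\mathbb Z,\ |j|\ge L}j^{-k}\qquad(1\le k\le J).$$

*Proof.* Let $a_l=\cos(2\pi l/Q)$ for $1\le l\le Q$. Since $Q$ is odd, $|a_l|\ge1/Q$. Choose distinct integers $j_l$ with the sign of $a_l$ and with $L/|a_l|\le|j_l|\le L/|a_l|+Q$. Then $|L/j_l-a_l|\le Q/L$. With $T_k$ the Chebyshev polynomials, put

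$$c_k=\sum_lT_k(L/j_l)+\sum_{|j|>L^3}\bigl(T_k(L/j)-T_k(0)\bigr),\qquad 1\le k\le J.$$

We have $\sum_lT_k(a_l)=0$, and $|T_k'|\le J^2$ and $|T_k''|\le J^4$ on $[-1,1]$. Pairing $j$ with $-j$ gives $c_k=O(J^4/L)=O(J^{-2})$.

Apply Lemma II.2 and set $b_l=\operatorname{Re}\psi_l$. The identity

$$\sum_lp(b_l)=\sum_lp(L/j_l)+\sum_{|j|>L^3}\bigl(p(L/j)-p(0)\bigr)$$

holds for $p=T_0,\dots,T_J$, and therefore for $p(x)=x^k$ with $k\le J$. To obtain $\mathcal Z$, take the integers in $[-L^3,L^3]$, delete the $j_l$, and add $L/b_l$ for each $b_l\ne0$. ∎

### C. The Client Population

We first build an infinite population that is periodic along one axis, and then truncate it. Let $\Gamma=(2\pi/\Lambda)\mathbb Z$, and let $\omega_a=(2a+1)2\pi/J\in\Gamma$ for integers $a\ge0$. Define

$$E_\omega(t)=e^{\mathrm i\omega t-|\omega|H},\qquad R_j(t)=(t-j)^2+L^2 .$$

On the strip $|\operatorname{Im}t|\le H$ we have $|E_\omega|\le1$. For $k\in\{1,2,3\}$ and $|\omega|\le\pi$, Poisson summation gives, on this strip,

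$$\sum_j\frac{e^{\mathrm i\omega j}}{R_j(t)^k}=\sum_{\omega'\in\omega+2\pi\mathbb Z}\lambda_k(\omega')E_{\omega'}(t)=\lambda_k(\omega)E_\omega(t)+O(e^{-J}), \tag{2}$$

where

$$(\lambda_1,\lambda_2,\lambda_3)(\omega)=\pi e^{-J|\omega|}\left(\frac1L,\ \frac{1+L|\omega|}{2L^3},\ \frac{3+3L|\omega|+L^2\omega^2}{8L^5}\right).$$

**Coordinates.** Consider the labels

$$\mathcal L=\{0,\dots,n-1\}\cup\{0,n,\dots,(n-1)n\}\cup\{2^k-1:0\le k<2\ell\}.$$

Call those in the last set *core* labels. A label with $2^k\le a<2^{k+1}$ has *parents* $a'=a-2^k$ and $a''=2^k-1$. Both lie in $\mathcal L$ and are smaller than $2^k$, so chains of parents have at most $2\ell$ steps. The parent $a''$ is always core, and both parents of a nonzero core label are core. Moreover,

$$\omega_a=\omega_0+\omega_{a'}+\omega_{a''}. \tag{3}$$

Let $V=\mathcal L\times\{1,2\}$. For $v\in V$ with label $a>0$, put $v'=(a',1)$ and $v''=(a'',2)$. Our Euclidean space is $\mathbb R\times\mathbb C^V$, with points $(t,Y)$. Its real dimension is at most $9n-3$. We complexify it by treating $t$, $Y$ and $Y^*=\bar Y$ as independent complex variables, and write $y=(Y,Y^*)$.

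Set $A_a=1/J$ for core labels and $A_a=A_{a'}/n^2$ otherwise, so that $1/A_a=O^*(1)$. The *reference curve* $y^\circ(t)$ is given, for $v$ with label $a$, by

$$Y_v=A_aE_{\omega_a}(t),\qquad Y_v^*=A_aE_{-\omega_a}(t).$$

On the strip it satisfies $\|Y\|,\|Y^*\|\le\frac12$ and $Y_vY_v^*=O(e^{-J})$.

**Gates.** A *gate* is specified by $r\in\{1,2,3\}$ vectors $e_i\in\mathbb C^V$ of norm at most one, signs $\epsilon\in\{\pm1\}^r$, a frequency $\omega\in\Gamma$, and a strength $\gamma\in[0,\frac12]$.

At each site $j\in\mathbb Z$, apply Lemma II.2 with $c_1=\gamma e^{\mathrm i\omega j}$ and $c_2=\dots=c_J=0$, making the choice $\Lambda$-periodic in $j$. List, with multiplicity, the $Q^r$ vectors $\phi$ for which $\phi_2,\dots,\phi_r$ are $Q$-th roots of unity and $\prod\phi_i^{\epsilon_i}$ is one of the $\psi_l$. For each $\phi$, place $Q^{3-r}$ clients at

$$x=(j,b),\qquad b=\rho\sum_i\phi_ie_i,\qquad s^2=L^2-\|b\|^2 .$$

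Here $\|b\|\le L/2$. Put $X_i^+=e_i\cdot Y^*$, $X_i^-=\bar e_i\cdot Y$ and $\sigma=Y\cdot Y^*$. Such a client has

$$q=R_j(t)+\sigma-\rho S,\qquad S=\sum_i(\phi_iX_i^++\phi_i^{-1}X_i^-). \tag{4}$$

The *monomial* of the gate is $\mathcal M=\prod X_i^{\epsilon_i}$, and we set $\mathcal M^*=\prod X_i^{-\epsilon_i}$. We specify the $e_i$ and $\epsilon_i$ by listing the factors of $\mathcal M$.

Let $\langle\cdot\rangle_j$ denote the average over the gate's $Q^3$ clients at site $j$. For $\kappa\in\mathbb Z^r$ with $\sum|\kappa_i|\le J$, averaging over the roots of unity kills $\phi^\kappa$ unless $\kappa$ is a multiple of $\epsilon$. Hence

$$\langle\phi^\kappa\rangle_j=\begin{cases}1,&\kappa=0,\\ \gamma e^{\pm\mathrm i\omega j}/Q,&\kappa=\pm\epsilon,\\0,&\text{otherwise.}\end{cases} \tag{5}$$

**The population.** The parameters are complex numbers $\theta_\omega$, indexed by $\omega\in\Gamma$ with $|\omega|<(2D+3)\omega_0$. They satisfy $\theta_{-\omega}=\bar\theta_\omega$ and $\|\theta\|\le e^{-J/3}$. The population has three parts.

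1. *Generating gates.* Each $v\in V$ has a gate of frequency $\omega_0$ and strength $\gamma_v$, chosen below. Its monomial is $Y_v^*$ if $v$ has label $0$, and $Y_v^*Y_{v'}Y_{v''}$ otherwise. It is repeated $\mu_v$ times, where $\mu_v=nL$ for core labels and $\mu_v=1$ otherwise.

2. *Tuning gates.* For $0\le a<n$ and $\omega\in\Gamma\cap[\omega_0,3\omega_0)$, there is a gate of frequency $\omega$, strength $\frac12$ and monomial $X_1^-X_2^-$, where
$$X_1^-=Y_{(a,1)},\qquad X_2^-=-\frac{2Q}{\rho^2\lambda_2(\omega)}\sum_{c=0}^{n-1}\frac{\theta_{\omega+\omega_a+\omega_{nc}}}{A_aA_{nc}}\,Y_{(nc,2)} .$$
Here $\|e_2\|=O^*(\|\theta\|)$, which is less than one.

3. *One plain gate.* This consists of $Q^3$ clients at each point $(j,0)$, with
$$s^2=L^2+\sum_{|\omega|<3\omega_0}\theta_\omega e^{\mathrm i\omega j}/\lambda_1(\omega).$$

Counting repetitions, there are $G\le5\ell nL$ gates. Let $G_v$ count those that, at $\theta=0$, have the $v$-th coordinate vector among their $e_i$. Put

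$$\beta_v=\frac\pi L\Bigl(G-\frac{G_v}{72}\Bigr),\qquad \alpha_v=\frac{\mu_v\gamma_v(r-1)!\,\rho^r\lambda_r(\omega_0)}{Q},$$

where $r\in\{1,3\}$ is the degree of the monomial generating $v$. For $v$ with label $a$, choose $\gamma_v$ so that

$$\frac{\alpha_v}{\beta_v}=A_0\quad(a=0),\qquad \frac{\alpha_v}{\beta_v}=\frac{A_a}{A_{a'}A_{a''}}\quad(a>0). \tag{6}$$

These strengths are admissible. Indeed, $\beta_v=\Theta(\ell n)$ and $\alpha_v=\Omega(\mu_v\gamma_v/J^3)$. The ratio (6) is at most $J$ for core labels and equals $J/n^2$ otherwise. So $\gamma_v$ is $O(\ell J^4/L)$ or $O(\ell J^4/n)$ respectively, and both tend to zero.

Finally, replace each periodic row of clients at the sites $j_0+\Lambda\mathbb Z$, with $0\le j_0<\Lambda$, by clients with the same $b$ and $s$ at the sites $j_0+\Lambda\mathcal Z$. This *finite population* has $GQ^3\Lambda|\mathcal Z|=O(n\ell^{103})$ clients.

## III. Theoretical Analysis

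**Theorem III.1 (Number of stable aggregates).** *There is an absolute constant $\nu_0$ with the following property. Let $\nu=\min(m,d)\ge\nu_0$, and let $s_1,\dots,s_m\ge0$ be arbitrary. For a nonempty open set of updates $(x_1,\dots,x_m)\in(\mathbb R^d)^m$, FedRec+ has a free family of at least*

$$\frac{m\nu}{(\log_2\nu)^{209}}$$

*stable aggregates. No free family has more than $m\nu$ members.*

**Corollary III.2.** *For large $m$, the product of the distances to $m$ distinct points in $\mathbb R^m$ can have $m^2/\log^{O(1)}m$ nondegenerate local minima away from the points. The location likelihood of a spherical Student distribution in $\mathbb R^m$, with any fixed scale and degrees of freedom, can have that many local maxima from $m$ observations.*

*Proof.* For $s_u=0$, the product is $e^{\Phi/2}$. For a suitable common $s_u>0$, the negative log-likelihood is a positive multiple of $\Phi$ plus a constant. ∎

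**Remark III.3 (Scope).** The upper bound concerns free families. For the total number of stable aggregates we have only the Bézout bound $(2m-1)^\nu$. The aggregates we construct are very close together and contract very weakly.

*Proof outline.* The generating gates make the minimizer of the potential over $Y$ follow the reference curve. Along it, $n\log^{O(1)}n$ tuning gates control more than $n^2$ frequencies. These are exponentially small for real $t$, but have size one at an edge of the complex strip. Estimating on the strip therefore lets us prescribe $n^2$ Taylor coefficients exactly. The following lemmas give the full proof.

Let $\mathcal S=\{|\operatorname{Im}t|\le H,\ |t|\le\Lambda\}$ and $\mathcal U=\mathcal S\times\{\|Y\|,\|Y^*\|\le1\}$. On $\mathcal U$,

$$\operatorname{Re}R_j\ge(\operatorname{Re}t-j)^2+JL,\qquad|\sigma|\le1,\qquad|\rho S|\le L. \tag{7}$$

Hence the potential of the infinite population,

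$$\Psi_\theta=Q^{-3}\sum_j\ \sum_{u\text{ at site }j}\log\frac{q_u}{j^2+L^2},$$

is holomorphic there. Each $q_u$ is quadratic in $y$ and affine in $\theta$, and $\sum_j|R_j|^{-1}=O(1)$. So all derivatives of $\Psi_\theta$ of orders one to three in $(y,\theta)$ are $O^*(1)$. The same holds for the potential $\Phi$ of the finite population.

**Lemma III.4 (Truncation).** *There is a real constant $c_0$, independent of $\theta$, such that $\Phi_\theta:=Q^{-3}\Phi-c_0$ equals $\Psi_\theta+O^*(e^{-J})$ on $\mathcal U$.*

*Proof.* Along one row, $q=(t-j_0-\Lambda\zeta)^2+w^2$, where $|w|\le2L$ and $w$ does not depend on $\zeta$. Put $w_\pm=(t-j_0\pm\mathrm iw)/\Lambda$, so that $|w_\pm|\le3$. For $|\zeta|\ge L$,

$$\log q=\log(\Lambda^2\zeta^2)-\sum_{k\ge1}\frac{w_+^k+w_-^k}{k\,\zeta^k}.$$

By Lemma II.3, the terms with $k\le J$ have the same sum over $\mathcal Z$ as over $\mathbb Z$. The others total $O^*((3/L)^J)$. There are $O^*(1)$ rows. ∎

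**Lemma III.5 (The reference curve is almost critical).** *For $t\in\mathcal S$, at the point $(t,y^\circ(t))$ we have*

$$\Psi_0=O^*(e^{-J}),\qquad\nabla_y\Psi_0=O^*(e^{-J}),\qquad\|(\nabla_y^2\Psi_0)^{-1}\|=O^*(1).$$

*Proof.* The reflection $(t,Y,Y^*)\mapsto(\bar t,\overline{Y^*},\bar Y)$ conjugates the potential and preserves the reference curve. We may therefore assume $\operatorname{Im}t\le0$. Then $|E_{-\omega}(t)|\le e^{-J}$ for all $\omega\ge\omega_0$.

By (4) and (7), a gate contributes

$$\sum_j\left[\log\frac{R_j+\sigma}{j^2+L^2}-\sum_{k=1}^J\frac{\rho^k\langle S^k\rangle_j}{k(R_j+\sigma)^k}\right]+O^*(e^{-J}) \tag{8}$$

on $\mathcal U$. At $\theta=0$ this includes the plain gate, with $S=0$. By (5), each monomial surviving in $\langle S^k\rangle_j$ is $1$, $\mathcal M$ or $\mathcal M^*$ times a product of factors $X_i^+X_i^-$.

We list all terms of degree at most one in $Y^*$. They are evaluated by (2), up to errors $O^*(e^{-J})$.

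- At $\sigma=0$, the product formula for the sine shows that the logarithms sum to $\log\frac{\cosh2\pi L-\cos2\pi t}{\cosh2\pi L-1}=O(e^{-J})$. Their term linear in $\sigma$ is $\pi\sigma/L$.
- Each $X_i^+X_i^-$ has coefficient $-\rho^2\lambda_2(0)=-\pi/(72L)$.
- The $\mu_v$ generating gates of $v$ together give $-\alpha_vE_{\omega_0}\mathcal M$.
- In a generating gate, $\mathcal M^*$ has degree two in $Y^*$ unless $r=1$. For $r=1$ we get the terms $Y_v$, $Y_v\sigma$ and $Y_v^2Y_v^*$. Each carries $E_{-\omega_0}$ and is $O^*(e^{-J})$.
- In a tuning gate, $\mathcal M=\mathcal M^*=0$ at $\theta=0$.

Let $g_v=\alpha_vE_{\omega_0}$ for label $0$, and $g_v=\alpha_vE_{\omega_0}Y_{v'}Y_{v''}$ otherwise. Applying Cauchy's estimate to the remainder in (8), we obtain for $\|Y\|\le1$

$$\Psi_0(t,Y,0)=O^*(e^{-J}),\qquad\partial_{Y_v^*}\Psi_0(t,Y,0)=\beta_vY_v-g_v+O^*(e^{-J}). \tag{9}$$

Cauchy's estimates also allow us to differentiate (9) in $Y$ when $\|Y\|\le\frac12$. On the reference curve, $Y^*=O^*(e^{-J})$, and $\beta_vY_v=g_v$ by (3) and (6). This proves the first two claims. It also gives

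$$\nabla_y^2\Psi_0=\begin{pmatrix}0&B^\top\\B&B'\end{pmatrix}+O^*(e^{-J}),\qquad B=\operatorname{diag}(\beta_v)(I-N),$$

where $N_{vw}=\beta_v^{-1}\partial g_v/\partial Y_w$ and $\|B'\|=O^*(1)$.

The entries of $N$ have modulus at most $J$ and vanish unless $w\in\{v',v''\}$. Hence $N^{2\ell+1}=0$ and $\|B^{-1}\|\le n^{O(\ell)}$. The inverse of the block matrix has blocks $-B^{-1}B'B^{-\top}$, $B^{-1}$, $B^{-\top}$ and $0$. It is therefore $O^*(1)$, and this bound survives the error term. ∎

**Lemma III.6 (Tuning).** *For $t\in\mathcal S$,*

$$\Phi_\theta(t,y^\circ(t))=\sum_\omega\theta_\omega E_\omega(t)+O^*(e^{-J}+\|\theta\|^2).$$

*Proof.* By the preceding lemmas, it suffices to compute $\Psi_\theta-\Psi_0$ within the stated error. By (2), the plain gate gives $\sum_{|\omega|<3\omega_0}\theta_\omega E_\omega$.

For a tuning gate, use (8), which holds uniformly in $\theta$ on all of $\mathcal U$. On the reference curve, $\sigma$ and $X_1^+X_1^-$ are $O^*(e^{-J})$, and $X_2^\pm=O^*(\|\theta\|)$. The only remaining terms are

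$$-\frac{\rho^2\lambda_2(\omega)}{2Q}\bigl(E_\omega\mathcal M+E_{-\omega}\mathcal M^*\bigr)=\sum_{c=0}^{n-1}\bigl(\theta_{\omega'}E_{\omega'}+\theta_{-\omega'}E_{-\omega'}\bigr),$$

where $\omega'=\omega+2(a+nc+1)\omega_0$. As $(a,c,\omega)$ varies, $\omega'$ runs exactly once through $\Gamma\cap[3\omega_0,(2D+3)\omega_0)$. ∎

**Lemma III.7 (Reduction to one variable).** *There is a solution $y_\theta(t)$ of $\nabla_y\Phi_\theta=0$ within $O^*(e^{-J}+\|\theta\|)$ of $y^\circ(t)$. It is holomorphic in $t$ on the interior of $\mathcal S$ and smooth in $\theta$. The function $f_\theta(t)=\Phi_\theta(t,y_\theta(t))$ satisfies*

$$f_\theta=\sum_\omega\theta_\omega E_\omega+O^*(e^{-J}+\|\theta\|^2). \tag{10}$$

*It is real for real $t$, and each of its nondegenerate real local minima gives a stable aggregate.*

*Proof.* Let $\mathcal H(t)$ be the Hessian in Lemma III.5. Consider the map $y\mapsto y-\mathcal H^{-1}\nabla_y\Phi_\theta$ on the ball of radius $e^{-J/4}$ about $y^\circ(t)$. By Lemmas III.4 and III.5, Cauchy's estimates and the derivative bounds, its Lipschitz constant is $O^*(e^{-J/4})$. It moves the center by $O^*(e^{-J}+\|\theta\|)$.

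The map is thus a contraction of the ball, and its unique fixed point is $y_\theta(t)$. The implicit function theorem gives the stated regularity. Taylor expansion about this critical point, together with Lemma III.6, gives (10).

For real $t$, uniqueness and reflection imply $Y^*=\bar Y$. At real points with $\|Y\|\le1$, every client has $\|Y-b\|\le L/2+1<s$. Hence $2\|Y-b\|^2<q$, which makes the Hessian of $\log q$ in the real coordinates of $Y$ positive definite. The Schur complement of this block in $\nabla^2\Phi_\theta$ is $f_\theta''$. Proposition II.1 now applies. ∎

**Lemma III.8 (Prescribing the minima).** *For some $\theta$, the finite population has $D/2$ stable aggregates whose depths have linearly independent differentials in $\theta$.*

*Proof.* The function $\chi=\tanh(\pi t/(4H))$ maps the open strip conformally onto the unit disc. On $\Omega=\{|\chi|\le1-1/D\}$ we have $|t|=O(H\ell)$, and hence $|t|\le\Lambda/4$.

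*Step 1: a basis of controls.* Put $h_k=\chi^k(1-\chi^2)$ for $0\le k\le D$. On the wider strip $|\operatorname{Im}t|\le H(1+1/D)$,

$$|\chi|\le\tan\bigl(\tfrac\pi4(1+1/D)\bigr)=1+O(1/D),\qquad |h_k|=O\bigl(e^{-\pi|\operatorname{Re}t|/(2H)}\bigr).$$

So the periodization $\sum_{j}h_k(t+j\Lambda)$ is $O(1)$ there, and differs from $h_k$ by $O(e^{-J})$ on $\Omega$. Write its Fourier series as $\sum_{\omega\in\Gamma}c_{k,\omega}E_\omega$. Then $c_{k,-\omega}=\bar c_{k,\omega}$, and shifting the contour gives $c_{k,\omega}=O(e^{-|\omega|H/D})$. The terms with $|\omega|\ge(2D+3)\omega_0$ therefore total $O^*(e^{-J})$.

Let $\tau=e^{-J/2}$. For $\xi\in[-\tau,\tau]^{D+1}$, set $\theta_\omega=\sum_k\xi_kc_{k,\omega}$, so that $\|\theta\|=O^*(\tau)$. Since $|1-\chi^2|\ge1/D$ on $\Omega$, equation (10) becomes

$$\frac{f_\theta}{1-\chi^2}=\sum_{k=0}^D\xi_k\chi^k+O^*(\tau^2). \tag{11}$$

*Step 2: exact Taylor coefficients.* Let $\mathcal C(\xi)\in\mathbb R^{D+1}$ list the Taylor coefficients in $\chi$, up to order $D$, of the left side of (11). The map $\mathcal C$ is continuous. Since $(1-1/D)^{-D}\le4$, Cauchy's estimate gives $\mathcal C(\xi)=\xi+O^*(\tau^2)$.

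If $\|\eta\|_\infty\le\tau/2$, the map $\xi\mapsto\xi-\mathcal C(\xi)+\eta$ sends the cube into its interior. By Brouwer's theorem, $\mathcal C(\xi)=\eta$ for some interior $\xi$.

Now keep $\ell$ fixed, and let $P(x)=\prod_{k=1}^D(x-k)$. For small $\varepsilon>0$, we may take $\eta$ to be the coefficient vector of $\frac\tau4\varepsilon^DP(\chi/\varepsilon)$. The left side of (11) is bounded independently of $\varepsilon$. Hence, as $\varepsilon\to0$,

$$\frac{4}{\tau\varepsilon^D}\,f_\theta\Big|_{\chi=\varepsilon x}\longrightarrow P(x)$$

locally uniformly in $x\in\mathbb C$, and therefore with all derivatives. The polynomial $P$ has $D/2$ nondegenerate real local minima. For small $\varepsilon$, the function $f_\theta$ thus has nondegenerate local minima at distinct real points $\chi_1,\dots,\chi_{D/2}$ tending to zero. Lemma III.7 turns these into stable aggregates.

*Step 3: independence.* Because $y_\theta$ is critical, $\partial_{\xi_k}f_\theta$ equals $\partial_{\xi_k}\Phi_\theta$ evaluated at $y_\theta$. By the second-derivative bounds, this is within $O^*(\tau)$ of the difference quotient of $\Phi_\theta(t,y^\circ(t))$ from $\xi=0$ with step $\tau$ in coordinate $k$. Lemma III.6 and Step 1 then give

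$$u_k:=\frac{\partial_{\xi_k}f_\theta}{1-\chi^2}=\chi^k+O^*(\tau)\quad\text{on }\Omega .$$

For $0\le j,k<D/2$, consider the divided differences

$$u_k[\chi_1,\dots,\chi_{j+1}]=\frac1{2\pi\mathrm i}\oint_{|\chi|=1-1/D}\frac{u_k(\chi)\,d\chi}{\prod_{l\le j+1}(\chi-\chi_l)}.$$

As $\varepsilon\to0$, they equal $\delta_{jk}+O^*(\tau)+o(1)$, so they form an invertible matrix. Hence $(u_k(\chi_l))$ is invertible too. The $\xi_k$-derivative of the $l$-th depth is $Q^3(1-\chi_l^2)u_k(\chi_l)$, which proves independence. ∎

*Proof of Theorem III.1.* The upper bound is Proposition II.1. For the lower bound, start from Lemma III.8.

First we remove the covariance terms. Let $w_1,\dots,w_4\in\mathbb R^3$ be the unit vertices of a centered regular tetrahedron. Replace each client $(x_u,s_u)$ by four clients at $(x_u,s_uw_k)$ with covariance term zero. Each stable aggregate $z$ gives a fixed point $(z,0)$ with four times the depth. By (1), the new Jacobian is the direct sum of the old one and

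$$\frac{2}{3W}\sum_u\frac{s_u^2}{q_u^2}\,I_3\preceq\frac23I_3 ,$$

so stability is preserved. The new positions are smooth functions of $\theta$, so the family is free by the chain rule. For large $\ell$, we now have $n^2/2$ free stable aggregates from at most $n\ell^{104}$ clients in dimension at most $9n$.

Given $m$ and $d$, take the largest $n=2^\ell$ with $n\ell^{104}\le\nu$. Then $9n\le d$ and $n\ge\nu/(2(\log_2\nu)^{104})$. Adding zero coordinates preserves stability, by (1).

Place $\lfloor m/(n\ell^{104})\rfloor$ translated copies of the configuration far apart, and place any remaining clients far from all of them. As the separations grow, the gradient and Hessian contributed near one copy by the other clients tend to zero. The stable aggregates therefore persist. Their depth gradients converge to the original ones, which have disjoint supports for different copies. The combined family is thus free, and its size is at least

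$$\frac{mn}{4\ell^{104}}\ge\frac{m\nu}{8(\log_2\nu)^{208}}\ge\frac{m\nu}{(\log_2\nu)^{209}}.$$

Stability and freeness are open conditions. They therefore persist when the zero values of $s_u$ are replaced by the prescribed values divided by a large constant $K$. Dilating the configuration by $K$ completes the proof. ∎

## IV. Numerical Examples

The smallest examples can be checked by hand. Put $m\ge2$ clients with $s_u=0$ at the vertices of a regular simplex in $\mathbb R^{m-1}$. At the center, (1) equals $\frac2{m-1}I$, so the center is a stable aggregate exactly when $m\ge4$.

Theorem III.1, by contrast, is asymptotic. With our unoptimized exponent, its lower bound exceeds $m$ only when $\nu$ is larger than about $2^{2340}$. We report no simulations and make no claim about typical recommendation data.

## V. Conclusion and Future Works

The stable self-consistent aggregates of FedRec+ can outnumber the clients by a factor of almost $\min(m,d)$. Up to logarithms, there can be one for every degree of freedom in the client updates, and this is optimal for free families.

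Two questions remain open. The first is whether the total number can exceed $m\min(m,d)$ by an unbounded factor. The second is whether it is linear in $m$ in each fixed dimension.
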